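# A short proof of the equivalence and stability of turnpike properties for autonomous variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Zaslavski's space of continuous autonomous integrands that are convex in the velocity and satisfy a growth condition and a relative continuity condition. Zaslavski proved that, in this space, the turnpike property for exact minimizers extends to approximate minimizers and is stable under small perturbations of the integrand. We give a short proof of this theorem in full, by comparison with exact minimizers on intervals of one fixed length. Apart from textbook analysis, the only result we quote in the proofs is the classical lower semicontinuity theorem.

**Keywords:** approximate minimizer, good function, integrand, turnpike property.

## 1. Introduction

Variational problems on long time intervals occur in the theory of economic growth (Samuelson, 1965; McKenzie, 1976), in models of crystals (Aubry and Le Daeron, 1983) and in continuum mechanics (Leizarowitz and Mizel, 1989). We consider the problem

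$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y, \tag{P}$$

over absolutely continuous (a.c.) functions $v:[0,T]\to R^n$. A turnpike is a set, independent of $T,x,y$, that the solutions trace out approximately during most of $[0,T]$. Accounts of the subject can be found in Zaslavski (2005) and Trélat and Zuazua (2025). Our purpose is to give simpler proofs of the main results of Zaslavski (2008), whose setting we now recall.

Let $|\cdot|$ be the Euclidean norm, $d(x,B)$ the distance from a point to a set, and $\operatorname{dist}$ the Hausdorff distance. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ that tends to infinity. The space $\mathcal A$ consists of the continuous functions $f:R^n\times R^n\to R^1$ with the following properties.

**A(i)** $f(x,\cdot)$ is convex for every $x$.

**A(ii)** $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$ for all $x,u$.

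**A(iii)** Given $M,\epsilon>0$, there are $\Gamma,\delta>0$ such that

$$|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max\{f(x_1,u_1),f(x_2,u_2)\}$$

whenever $|x_i|\le M$ and $|u_i|\ge\Gamma$ for $i=1,2$, and $|x_1-x_2|,|u_1-u_2|\le\delta$.

The space $\mathcal A$ carries the uniformity with base $E(N,\epsilon,\lambda)$, where $N,\epsilon>0$ and $\lambda>1$. Here $(f,g)\in E(N,\epsilon,\lambda)$ means that

$$|f(x,u)-g(x,u)|\le\epsilon\quad\text{if }|x|,|u|\le N,$$

$$\lambda^{-1}\le\frac{|f(x,u)|+1}{|g(x,u)|+1}\le\lambda\quad\text{if }|x|\le N.$$

For $f\in\mathcal A$, $s<t$ and an a.c. function $v:[s,t]\to R^n$, put

$$I^f(s,t,v)=\int_s^t f(v(r),v'(r))\,dr, \tag{1}$$

$$U^f(s,t,x,y)=\inf\{I^f(s,t,w):\ w\text{ is a.c.},\ w(s)=x,\ w(t)=y\}, \tag{2}$$

$$\Delta^f(s,t,v)=I^f(s,t,v)-U^f(s,t,v(s),v(t)). \tag{3}$$

The infimum (2) is finite, because $f\ge-a$ and affine functions have finite cost. We call $\Delta^f\in[0,\infty]$ the *defect* of $v$. An *exact minimizer* is a function with zero defect.

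A function on $[0,\infty)$ is called a.c. if it is so on every compact interval. Set

$$\mu(f)=\inf\Big\{\liminf_{T\to\infty}T^{-1}I^f(0,T,v):\ v:[0,\infty)\to R^n\text{ is a.c.}\Big\}. \tag{4}$$

Then $-a\le\mu(f)\le f(0,0)$. An a.c. function $v:[0,\infty)\to R^n$ is *$(f)$-good* if $I^f(0,T,v)-\mu(f)T$ is bounded for $T>0$. We write $\Omega(v)$ for the set of limit points of $v(t)$ as $t\to\infty$.

The integrand $f$ has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ is the same for all $(f)$-good functions $v$. The common set is denoted by $H(f)$. Thus the statement "$f$ has (ATP) and $H(f)=D$" means that $\Omega(v)=D$ for every $(f)$-good $v$.

Let $D\subset R^n$ be nonempty and compact, and let $\epsilon,\delta>0$, $l_0>l>0$ and $T\ge2l_0$. We say that $v:[0,T]\to R^n$ *follows $D$ with parameters $(\epsilon,\delta,l,l_0)$* if the inequality

$$\operatorname{dist}\big(D,v([\tau,\tau+l])\big)\le\epsilon \tag{5}$$

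holds in each of the following cases:

- (a) $\tau\in[l_0,T-l_0]$;
- (b) $\tau\in[0,l_0]$ and $d(v(0),D)\le\delta$;
- (c) $\tau\in[T-l_0,T-l]$ and $d(v(T),D)\le\delta$.

The *turnpike property*, the *strong turnpike property* and the *weak turnpike property* of $f$, with the turnpike $D$, are defined as follows.

**(TP)** For all $\epsilon,K>0$ there are $\delta>0$ and $l_0>l>0$ such that every a.c. function $v:[0,T]\to R^n$ with $T\ge2l_0$, $|v(0)|,|v(T)|\le K$ and $\Delta^f(0,T,v)=0$ follows $D$ with parameters $(\epsilon,\delta,l,l_0)$.

**(STP)** The same statement holds with $\Delta^f(0,T,v)\le\delta$ in place of $\Delta^f(0,T,v)=0$.

**(WTP)** For all $\epsilon,K>0$ there are $\delta,L,m>0$ such that every a.c. function $v:[0,T]\to R^n$ with $T\ge L+m$, $|v(0)|,|v(T)|\le K$ and $\Delta^f(0,T,v)\le\delta$ satisfies

$$\operatorname{mes}\{\tau\in[0,T-L]:\ \operatorname{dist}(D,v([\tau,\tau+L]))>\epsilon\}\le m.$$

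Zaslavski (1996) showed that good functions exist, that a generic $f\in\mathcal A$ has (ATP), and that (ATP) implies (WTP). Our proofs do not use these facts. The next two statements are Theorems 3 and 6 of Zaslavski (2008). The second is the main theorem.

**THEOREM 1.** *If $f\in\mathcal A$ has (WTP) with the turnpike $D$, then $f$ has (ATP) and $H(f)=D$.*

**THEOREM 2.** *Let $f\in\mathcal A$ have (TP) with the turnpike $D$. Then $f$ has (ATP) and $H(f)=D$. Furthermore, for all $\epsilon,K>0$ there are a neighborhood $\mathcal U$ of $f$ in $\mathcal A$ and numbers $\delta>0$, $l_0>l>0$ with the following property. If $g\in\mathcal U$, $T\ge2l_0$ and an a.c. function $v:[0,T]\to R^n$ satisfies*

$$|v(0)|,|v(T)|\le K,\qquad \Delta^g(0,T,v)\le\delta,$$

*then $v$ follows $D$ with parameters $(\epsilon,\delta,l,l_0)$.*

Clearly (STP) implies (TP), and the case $g=f$ of Theorem 2 gives the converse. Hence Theorems 4 and 5 of Zaslavski (2008) follow as well.

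**COROLLARY 1.** *For $f\in\mathcal A$, the properties (TP) and (STP) with the turnpike $D$ are equivalent, and either one implies the conclusions of Theorem 2.*

The original proof of Theorem 2, the only earlier one we know of, first derives (ATP) from (TP). It then invokes a recurrence result (Zaslavski, 1996, Lemma 10.2), by which approximate minimizers return close to $D$ within a bounded time, and studies the arcs between returns. This is done twice, once to obtain (STP) and once to perturb the integrand. In all, nine propositions are imported from Zaslavski (1996, 1998).

Our simplification is that no returns to $D$ are needed. To check (5) at a time $\tau$, we look only at the interval of length $2l_0$ centered at $\tau$, or at the first or last interval of that length. There $v$ is uniformly close to an exact minimizer for $f$, to which (TP) applies directly. This treats the defect and the perturbation together, and (ATP) comes out at the end as a consequence.

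Section 2 contains direct proofs of the bounds we need. Theorem 1 is proved in Section 3, the approximation on a fixed interval in Section 4, and Theorem 2 in Section 5.

## 2. Auxiliary results

We use the classical lower semicontinuity theorem, which goes back to Tonelli, in the following form.

**PROPOSITION 1** (see Berkovitz, 1974; Ioffe, 1977). *Let $f:R^n\times R^n\to R^1$ be continuous, bounded below and convex in its second argument. Let $v_k,v:[0,L]\to R^n$ be a.c. functions such that $v_k\to v$ uniformly and $v_k'\to v'$ weakly in $L^1$. Then*

$$\int_0^L f(v,v')\,dt\le\liminf_{k\to\infty}\int_0^L f(v_k,v_k')\,dt.$$

Two elementary inequalities hold for every $g\in\mathcal A$. First, $I^g$ is additive and $U^g$ is subadditive under concatenation, so

$$\Delta^g(r,s,v)+\Delta^g(s,t,v)\le\Delta^g(r,t,v),\qquad r<s<t. \tag{6}$$

In particular, restriction to a subinterval does not increase the defect. The defect is also invariant under translations of time.

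Second, if $\psi(\rho)>0$, then A(ii) gives $|u|\le\rho+(g(x,u)+a)/\psi(\rho)$. Since $g+a\ge0$, every measurable set $B\subset[s,t]$ satisfies

$$\int_B|v'|\le\rho\operatorname{mes}(B)+\frac{I^g(s,t,v)+a(t-s)}{\psi(\rho)}. \tag{7}$$

Here $\rho$ can be arbitrarily large. Thus, on intervals of a fixed length, a common upper bound for the costs makes the derivatives bounded in $L^1$ and uniformly integrable. It therefore makes the functions equicontinuous.

The next statement is a case of Theorem 1.3 of Zaslavski (1998). We prove it by a single comparison with a path that rests at the origin.

**PROPOSITION 2.** *Let $f\in\mathcal A$ and $K>0$. There are a neighborhood $\mathcal U$ of $f$ and $S>0$ such that $|v|\le S$ on $[0,T]$ whenever $g\in\mathcal U$, $T\ge1$ and $v:[0,T]\to R^n$ is an a.c. function with $|v(0)|,|v(T)|\le K$ and $\Delta^g(0,T,v)\le1$.*

*Proof.* Put $c=f(0,0)+1$. Choose $b>0$ such that $\psi(r)r/2-a-c\ge r-b$ for all $r\ge0$, and then $R\ge K$ such that $\psi(R)\ge2b$. Averaging the two bounds in A(ii) gives, for every $g\in\mathcal A$,

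$$g(x,u)-c\ge|u|-b+\tfrac12\psi(|x|)\ge\begin{cases}|u|-b&\text{for all }x,\\ |u|&\text{if }|x|\ge R.\end{cases} \tag{8}$$

Let $\mathcal U=\{g:(f,g)\in E(2R,1,2)\}$, and let $C$ be the maximum of $f(x,u)-f(0,0)$ over $|x|,|u|\le2R$. For $g\in\mathcal U$,

$$g(0,0)\le c,\qquad g(x,u)-c\le C\quad\text{if }|x|,|u|\le2R. \tag{9}$$

Let $g,T,v$ be as in the statement and let $t\in[0,T]$. Choose $s$ with $t\in[s,s+1]\subset[0,T]$. Let $p$ be the last time in $[0,s]$, and $q$ the first time in $[s+1,T]$, at which $|v|\le R$. These times exist because $K\le R$, and $|v|>R$ on $(p,s)\cup(s+1,q)$.

Define $w$ on $[p,q]$ to go affinely from $v(p)$ to $0$ in time $1/2$, rest at $0$ until time $q-1/2$, and then go affinely to $v(q)$. By (8), (6) and (9), in this order,

$$\int_p^q|v'|-b\le I^g(p,q,v)-c(q-p)\le I^g(p,q,w)-c(q-p)+1\le C+1.$$

Hence $|v(t)|\le|v(p)|+\int_p^q|v'|\le R+b+C+1=:S$. ∎

The following facts about good functions are also known (see Zaslavski, 1996, in particular Proposition 5.1). The device of closing a path into a loop is standard in Aubry–Mather theory.

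**PROPOSITION 3.** *Let $f\in\mathcal A$ and let $v$ be $(f)$-good. Then $v$ is bounded and uniformly continuous, and $\sup_{t>s}\Delta^f(s,t,v)\to0$ as $s\to\infty$.*

*Proof.* Write $\mu=\mu(f)$ and choose $M$ with $|I^f(0,T,v)-\mu T|\le M$ for all $T>0$. The cost of $v$ on any unit interval is at most $\mu+2M$. By (7), $v$ is uniformly continuous and its oscillation on unit intervals is uniformly bounded. By A(ii), each unit interval contains a point where $\psi(|v|)\le\mu+2M+a$. Hence $v$ is bounded.

Consequently, the affine path from $v(T)$ to $v(0)$ in unit time costs at most a constant $C$ independent of $T$. Append this path to any a.c. function $w:[0,T]\to R^n$ with $w(0)=v(0)$ and $w(T)=v(T)$, and repeat the resulting loop periodically. By (4),

$$\mu\,(T+1)\le I^f(0,T,w)+C.$$

Taking the infimum over $w$, we obtain $\Delta^f(0,T,v)\le M+C-\mu$. So the nondecreasing function $T\mapsto\Delta^f(0,T,v)$ has a finite limit. The last assertion follows, since by (6)

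$$\Delta^f(s,t,v)\le\Delta^f(0,t,v)-\Delta^f(0,s,v).\qquad∎$$

## 3. Proof of Theorem 1

As in Zaslavski (2008), and as in Barbalat's lemma, we use uniform continuity to turn a bound on a measure into a pointwise bound.

Let $v$ be $(f)$-good and let $\epsilon>0$. By Proposition 3 we can choose $K>\sup|v|$. Take $\delta,L,m$ from (WTP), and then $s$ such that $\Delta^f(s,T,v)\le\delta$ for all $T>s$. Put

$$\varphi(\tau)=\operatorname{dist}\big(D,v([\tau,\tau+L])\big).$$

Applying (WTP) on $[s,T]$ and letting $T\to\infty$, we find that

$$\operatorname{mes}\{\tau\ge s:\ \varphi(\tau)>\epsilon\}\le m. \tag{10}$$

Since $v$ is uniformly continuous, so is $\varphi$. Thus there is $\gamma>0$ such that $\varphi(\tau)>2\epsilon$ implies $\varphi>\epsilon$ on $[\tau,\tau+\gamma]$. In view of (10), $\varphi(\tau)\le2\epsilon$ for all large $\tau$.

It follows that every point of $\Omega(v)$ is within $2\epsilon$ of $D$. It also follows that every $y\in D$ satisfies $|v(t)-y|\le2\epsilon$ for arbitrarily large $t$. As $v$ is bounded, this gives $d(y,\Omega(v))\le2\epsilon$. Both $D$ and $\Omega(v)$ are closed and $\epsilon$ is arbitrary, so $\Omega(v)=D$. ∎

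## 4. An auxiliary result for Theorem 2

For $g=f$, the next proposition is essentially Lemma 1 of Zaslavski (2008). Its proof is the usual direct method. For the same principle applied to exact minimizers of perturbed smooth Lagrangians on compact manifolds, see Bernard (2002, Lemmas 1.5–1.7).

**PROPOSITION 4.** *Let $f\in\mathcal A$ and $L,S,\eta>0$. There are a neighborhood $\mathcal U$ of $f$ and $\delta>0$ with the following property. If $g\in\mathcal U$ and an a.c. function $v:[0,L]\to R^n$ satisfies $\max|v|\le S$ and $\Delta^g(0,L,v)\le\delta$, then there is an a.c. function $z:[0,L]\to R^n$ with*

$$\Delta^f(0,L,z)=0,\qquad\max|z-v|\le\eta.$$

*Proof.* We omit the interval $[0,L]$ from the notation. If the assertion fails, there are $g_k$ and $v_k$ with

$$(f,g_k)\in E(k,1/k,1+1/k),\qquad\max|v_k|\le S,\qquad\Delta^{g_k}(v_k)\le1/k,$$

such that no $v_k$ is within $\eta$ of an exact minimizer for $f$. We obtain a contradiction by finding a subsequence that converges uniformly to such a minimizer. Restricting $k$ to a subsequence, assume that $v_k(0)\to y_0$ and $v_k(L)\to y_1$.

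Let $w$ be any a.c. function with $w(0)=y_0$, $w(L)=y_1$ and $I^f(w)<\infty$. We claim that

$$\limsup_{k\to\infty}I^f(v_k)\le I^f(w). \tag{11}$$

Put $w_k=w+h_k$, where $h_k$ is the affine function for which $w_k$ and $v_k$ have the same endpoints. Both $h_k$ and $h_k'$ tend to zero uniformly. Let $\Gamma$ be given by A(iii) for $M=\max|w|+1$ and $\epsilon=1/2$. For all large $k$, A(iii) yields

$$f(w_k,w_k')\le2|f(w,w')|\quad\text{wherever }|w'|\ge\Gamma+1.$$

Where $|w'|<\Gamma+1$, the pairs $(w_k,w_k')$ lie in a fixed compact set. Since also $f\ge-a$, dominated convergence gives

$$I^f(w_k)\to I^f(w). \tag{12}$$

Next, as soon as $\psi(k)k\ge a$, we have

$$|g_k(x,u)-f(x,u)|\le\frac{|f(x,u)|+1}{k}\le\frac{f(x,u)+2a+1}{k}\quad\text{if }|x|\le k. \tag{13}$$

For $|u|\le k$ this follows from the first condition defining $E(k,1/k,1+1/k)$. For $|u|>k$ both integrands are nonnegative by A(ii), and it follows from the second condition.

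Put $C=(2a+1)L$ and integrate (13) along $v_k$ and $w_k$. For large $k$ we obtain

$$\Big(1-\frac1k\Big)I^f(v_k)-\frac Ck\le I^{g_k}(v_k)\le I^{g_k}(w_k)+\frac1k\le\Big(1+\frac1k\Big)I^f(w_k)+\frac{C+1}k.$$

Together with (12), this proves (11).

Taking $w$ affine in (11) shows that the costs $I^f(v_k)$ are bounded for large $k$. By (7) and the Arzelà–Ascoli and Dunford–Pettis theorems, along a further subsequence $v_k$ converges uniformly to a function $z$ and $v_k'$ converges weakly in $L^1$. Passing to the limit in $v_k(t)=v_k(0)+\int_0^tv_k'$ shows that $z$ is a.c. and that the weak limit is $z'$.

The endpoints of $z$ are $y_0$ and $y_1$. By Proposition 1 and (11), $I^f(z)\le I^f(w)$ for every a.c. function $w$ with these endpoints. Hence $\Delta^f(z)=0$, which is the required contradiction. ∎

## 5. Proof of Theorem 2

Let $\epsilon,K>0$. We choose the constants in the following order.

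1. Take $\mathcal U_1$ and $S$ from Proposition 2.
2. Take $\delta_0$, $l$ and $l_0$ from (TP), applied with $\epsilon/2$ and $S+1$ in place of $\epsilon$ and $K$. Increasing $l_0$ preserves the assertion in (TP), so we may assume that $l_0\ge1$.
3. Put $\eta=\min\{1,\epsilon/2,\delta_0/2\}$, and take $\mathcal U_2$ and $\delta_1$ from Proposition 4 with $L=2l_0$.
4. Put $\mathcal U=\mathcal U_1\cap\mathcal U_2$ and $\delta=\min\{\eta,\delta_1\}$.

Let $g,T,v$ be as in the theorem. By Proposition 2, $|v|\le S$ on $[0,T]$. By (6), the defect of $v$ for $g$ is at most $\delta$ on every subinterval. So for each $s\in[0,T-2l_0]$, Proposition 4 provides an exact minimizer $z_s:[0,2l_0]\to R^n$ for $f$ such that

$$|z_s(t)-v(s+t)|\le\eta,\qquad t\in[0,2l_0]. \tag{14}$$

Since $|z_s|\le S+1$, the function $z_s$ follows $D$ with parameters $(\epsilon/2,\delta_0,l,l_0)$. Moreover, if $\tau=s+\sigma$ with $0\le\sigma\le2l_0-l$, then (14) gives

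$$\operatorname{dist}\big(D,v([\tau,\tau+l])\big)\le\operatorname{dist}\big(D,z_s([\sigma,\sigma+l])\big)+\epsilon/2. \tag{15}$$

Each of the cases (a), (b), (c) for $v$ now reduces to the same case for some $z_s$.

- (a) If $\tau\in[l_0,T-l_0]$, take $s=\tau-l_0$. Then $\sigma=l_0$.
- (b) If $\tau\in[0,l_0]$ and $d(v(0),D)\le\delta$, take $s=0$. Then $\sigma\in[0,l_0]$ and $d(z_s(0),D)\le\delta+\eta\le\delta_0$.
- (c) If $\tau\in[T-l_0,T-l]$ and $d(v(T),D)\le\delta$, take $s=T-2l_0$. Then $\sigma\in[l_0,2l_0-l]$ and $d(z_s(2l_0),D)\le\delta+\eta\le\delta_0$.

In every case the right-hand side of (15) is at most $\epsilon$. Thus $v$ follows $D$ with parameters $(\epsilon,\delta,l,l_0)$.

Finally, case (a) with $g=f$ shows that $f$ has (WTP) with the turnpike $D$, where $L=l$ and $m=2l_0$. By Theorem 1, $f$ has (ATP) and $H(f)=D$. ∎
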